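# Learning Without a Hypothesis Class using Directional Stochastic Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Livni, Crammer and Globerson showed that the SVM is the minimax linear classifier against mean-preserving random perturbations. We ask whether such an adversary can replace the hypothesis class as well as the regularizer. Our adversary has a bounded first or second moment in each direction. In the first-moment case it is the largest mean-preserving adversary that reproduces the binary SVM objective.

For arbitrary norms and data in the unit ball, we prove an equivalence. The best robust classifier among *all* measurable randomized classifiers can be learned from a dimension-free number of examples, at every budget and accuracy, if and only if the Rademacher complexity of bounded linear functions vanishes at a dimension-free rate. The learner minimizes the robust training error and then applies a fixed sup–inf smoothing.

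For two classes, fixed accuracy and small budget $\sigma$, the sample complexity on a high-dimensional $\ell_p$ ball with $1<p<\infty$ is $\exp(\Theta(\sigma^{-\max(p,2)}))$. Adversaries that bound the norm of the perturbation require a sample exponential in the dimension. In the binary Euclidean second-moment case we also give a learner that runs in time polynomial in the sample size and the dimension.

## 1 Introduction

The robust view of learning explains regularization as protection against perturbed data. A clean instance is due to Livni, Crammer and Globerson [16]. If an adversary may replace each training point by a random point with the same mean and a bounded expected displacement, then minimizing the worst-case hinge loss is the same as training an SVM. They ask how such minimax classifiers generalize, and whether adversaries in the input space can be used with nonlinear kernel classifiers.

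In that result the adversary supplies the regularizer, but the restriction to linear classifiers is imposed in advance. If robustness is what causes generalization, one should be able to drop the restriction. The usual bounds for arbitrary robust classifiers [24, 12] count the small balls needed to cover the data, and in the worst case this number is exponential in the dimension. They therefore lose the dimension-free guarantee of the SVM.

We recover such a guarantee for all classifiers. A binary linear classifier sees a perturbation in only one direction. It cannot tell a bound on the expected norm from a bound on the expected displacement along each direction. For nonlinear classifiers the two constraints behave very differently, and we study the second.

Our main result bounds the sample complexity of the unrestricted minimax problem, from above and below, by a packing number of the data under linear measurements. It follows that all classifiers can be learned dimension-free exactly when bounded linear functions have a dimension-free Rademacher bound. The upper bound is uniform over classifiers: the robust training error of any classifier, however it was found, bounds the robust test error of its smoothed version up to a small additive term.

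For the Euclidean norm, smoothing by Gaussian noise suffices. For the other $\ell_p$ norms, with second moments, we show that no fixed noise of bounded directional moments gives such a bound. We instead smooth by a game between two small adversaries, and analyze it with a multiscale decomposition of the sample that works in every norm.

Finally, we determine the order of the logarithm of the sample complexity for $\ell_p$ balls, with two classes, fixed accuracy, small budget and high dimension. We also reduce the binary Euclidean second-moment problem to a semidefinite program. The sample sizes are large when the budget is small, and the lower bounds show that exponential growth in $1/\sigma$ cannot be avoided.

## 2 Problem Formulation

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and dual unit ball $W$. Inputs lie in a Borel subset $\mathcal X$ of the unit ball, and labels lie in $\{1,\dots,L\}$ with $L\ge2$. A sample $S$ consists of $n$ independent examples from an unknown distribution $P$.

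Fix $r\in\{1,2\}$. The *spread* of a random vector $Z$ is
$$[Z]=\sup_{w\in W}\big(E|w\cdot Z|^r\big)^{1/r}.$$
We use three elementary facts:

- $[Z+U]\le[Z]+[U]$, whatever the dependence between $Z$ and $U$.
- $\|EZ\|\le[Z]$.
- A mixture of laws of spread at most $s$ has spread at most $s$.

The *directional adversary* with budget $\sigma>0$ replaces $x$ by $x+Z$, where the law of $Z$ is chosen from
$$\mathcal S_\sigma=\{Z:\ EZ=0,\ [Z]\le\sigma\}.$$
As in [16], it treats each example separately, and perturbed points may leave $\mathcal X$.

The *norm adversary* of [16] requires $E\|Z\|^r\le\sigma^r$ in place of $[Z]\le\sigma$. (The budget there is an equality, which makes no difference for convex losses.) The two adversaries have the same effect on a binary linear classifier $w\neq0$. Indeed, if $u$ is a unit vector with $w\cdot u=\|w\|_*$, then replacing $Z\in\mathcal S_\sigma$ by $(w\cdot Z)u/\|w\|_*$ preserves $w\cdot Z$ and meets the norm constraint. In fact, the SVM objective singles out the directional adversary.

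**Proposition 2.1.** *Let $r=1$, fix $x$, and let $EZ=0$. The inequality*
$$E\big(1-w\cdot(x+Z)-b\big)_+\le(1-w\cdot x-b)_++\tfrac\sigma2\|w\|_*$$
*holds for all $w,b$ if and only if $Z\in\mathcal S_\sigma$. The supremum of the left side over $\mathcal S_\sigma$ equals the right side.*

*Proof.* We have $(t-w\cdot Z)_+\le t_++(-w\cdot Z)_+$, with equality when $t=0$, and $E(-w\cdot Z)_+=\frac12E|w\cdot Z|$. Since $b$ can be chosen to make $t=1-w\cdot x-b$ vanish, the equivalence follows. For the supremum, take $u$ as above. Let $Z=\pm\sigma u/\theta$ with probability $\theta/2$ each and $Z=0$ otherwise, and let $\theta\to0$. □

We now remove the hypothesis class. A *classifier* is any Borel map $h$ from $\mathbb R^d$ to distributions on labels, with $h_y(z)$ the probability of predicting $y$ at $z$. Its robust loss is
$$\ell(h;x,y)=\sup_{Z\in\mathcal S_\sigma}E\,[1-h_y(x+Z)].$$
Let $R_P(h)$ and $R_S(h)$ be the averages of this loss under $P$ and over $S$. Since $Z=0$ is allowed, $R_P(h)$ also bounds the ordinary test error.

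The *sample complexity* $n^*(\sigma,\epsilon)$ is the least $n$ for which some learner $S\mapsto\hat h$ satisfies
$$E\,R_P(\hat h)\le\inf_hR_P(h)+\epsilon\qquad\text{for every }P.$$
The infimum is over all classifiers. It includes, for example, every depth-$t$ decision tree whose tests have weights in $W$ and margin $\gamma$ on the data. The adversary adds at most $t\sigma/\gamma$ to the error of such a tree.

A useful feature of stochastic adversaries is that a small extra perturbation costs little, even if it is biased and depends on the original one.

**Lemma 2.2.** *If $Z\in\mathcal S_\sigma$ and $U$ is any random vector on the same probability space, then*
$$E[1-h_y(x+Z+U)]\le\ell(h;x,y)+4[U]/\sigma .$$

*Proof.* Put $\theta=4[U]/\sigma$. We may assume $0<\theta<1$. Let $Z'$ equal $Z+U$ with probability $1-\theta$, and the constant $-\frac{1-\theta}{\theta}EU$ otherwise. Then $EZ'=0$, and for $w\in W$,
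$$E|w\cdot Z'|^r\le\sigma^r(1-\theta)\Big((1+\theta/4)^r+\theta^{1-r}(\theta/4)^r\Big)\le\sigma^r(1-\theta)(1+\theta).$$
Hence $Z'\in\mathcal S_\sigma$, and $\ell(h;x,y)\ge(1-\theta)E[1-h_y(x+Z+U)]$. The last expectation is at most one. □

Taking $U$ constant shows that $\ell(h;\cdot,y)$ is $4/\sigma$-Lipschitz for every $h$. Thus the risks and suprema below are measurable, and approximate minimizers of $R_S$ can be chosen piecewise constant in $S$.

## 3 Solving the learning problem

For a finitely supported distribution $\mu$ on $W$, define the seminorm
$$\|v\|_\mu=\big(E_{w\sim\mu}|w\cdot v|^r\big)^{1/r}.$$
Let $K(\tau)$ be the largest size of a subset of $\mathcal X$ whose pairwise distances are at least $\tau$ in some such seminorm. For $0<\epsilon\le1/8$ we use the parameters
$$k=\min\{L,\lceil4/\epsilon\rceil\},\qquad\delta=\frac{\epsilon\sigma}{80k},\qquad\eta=5\delta. \tag{1}$$
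Sec. 3.1 defines a smoothing $h\mapsto\tilde h$. It depends on the norm, on $r$ and on these parameters, but not on the data.

**Theorem 3.1.** *Let $\sigma>0$, $0<\epsilon\le1/8$ and $T=2^{\lceil4/\delta^2\rceil}$. For every norm and every $\mathcal X$ in its unit ball,*
$$\tfrac12K(20\sigma)<n^*(\sigma,\epsilon)\le n_0:=\big\lceil256L\epsilon^{-2}K(\delta/2)^T\big\rceil .$$
*Moreover, for every $P$ and $n\ge n_0$, with probability at least $1-e^{-n\epsilon^2/8}$,*
$$R_P(\tilde h)\le R_S(h)+\epsilon\qquad\text{simultaneously for all classifiers }h. \tag{2}$$

The exponent $T$ is large, but it does not depend on $d$, on the norm or on $\mathcal X$. The geometry enters both bounds only through $K$, at two different scales.

Margin bounds for the SVM are governed by the Rademacher complexity of linear functions,
$$\mathfrak R_m=\sup_{x_1,\dots,x_m\in\mathcal X}E\,\Big\|\frac1m\sum_{i=1}^ms_ix_i\Big\|,$$
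where the $s_i$ are independent uniform signs. This same quantity decides whether the unrestricted problem can be learned dimension-free.

**Theorem 3.2.** *Fix $L$ and $r$. Consider any family of finite-dimensional normed spaces, each with a domain $\mathcal X$ in its unit ball. With suprema taken over the family, the following are equivalent.*

1. *$\sup\mathfrak R_m\to0$ as $m\to\infty$.*
2. *$\sup K(\tau)<\infty$ for every $\tau>0$.*
3. *$\sup n^*(\sigma,\epsilon)<\infty$ for every $\sigma>0$ and $0<\epsilon\le1/8$.*

We note two instances before turning to the proofs. For unit balls, the first condition says that the spaces have a nontrivial Rademacher type with a uniform constant [15, Ch. 9]. For the $\ell_\infty$ norm, it holds whenever the coordinates of $x$ are the outputs of base classifiers from a class of bounded VC dimension. In that case the theorem covers every rule for combining the base classifiers, whereas the usual margin bounds cover weighted votes.

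The directional constraint is essential. We will see that for the norm adversary, and for deterministic perturbations of norm at most $\sigma$, the sample complexity on the unit ball exceeds $\frac12(20\sigma)^{-d}$ in every norm.

### 3.1 Smoothing a classifier

Given a point $z$ and a label $y$, one player adds a small noise that favors $y$. A second player, who knows the law of this noise, adds an independent noise that opposes $y$. The value of the game is
$$g_y(z)=\sup_{[\xi]\le\eta}\ \inf_{[\zeta]\le(k-1)\eta}E\,h_y(z+\xi+\zeta). \tag{3}$$
Here $\xi$ and $\zeta$ are independent and finitely supported, and they need not have mean zero.

**Lemma 3.3.** *Each $g_y$ is $2/\eta$-Lipschitz. For any set $Y$ of $k$ labels, $\sum_{y\in Y}g_y(z)\le1$.*

*Proof.* Suppose $\theta=2\|v\|/\eta<1$. Given an admissible $\xi$, let $\xi'$ be $\xi-v$ with probability $1-\theta$ and zero otherwise. Then $[\xi']^r\le(1-\theta)(1+\theta/2)^r\eta^r\le\eta^r$. Playing $\xi'$ at $z+v$ gives
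$$g_y(z+v)\ge(1-\theta)g_y(z)\ge g_y(z)-\theta.$$
This proves the first claim.

For the second, take independent admissible noises $\xi_y$ for $y\in Y$. Against $\xi_y$, the second player may use the sum of the other $k-1$ noises. The $k$ resulting payoffs are $E\,h_y(z+\sum_{y'\in Y}\xi_{y'})$, and they sum to at most one. Now take the supremum over each $\xi_y$. □

Define $\tilde h(z)$ by giving probability $g_y(z)$ to each of the $k$ labels with the largest values, breaking ties by index, and adding the leftover mass to label 1. By the lemma, $\tilde h$ is a classifier. If $k<L$, an omitted label has $g_y(z)\le1/k\le\epsilon/4$. So in all cases
$$\tilde h_y\ge g_y-\epsilon/4. \tag{4}$$

### 3.2 From training points to test points

A test point in high dimension is typically far from every training point. We will nevertheless move the two to a common location by perturbations of small spread.

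Suppose the points are $c+a$ and $c+a'$. Both can reach $c+a+a'$, each by adding the residual of the other. A residual may be long, but the residual of a randomly chosen partner can be small in every fixed direction. The same device underlies symmetrizable jamming in information theory [6]. The following definition states what we need.

A *$\delta$-decomposition* of a list $x_1,\dots,x_N$ is a random partition of the indices into cells, together with random vectors satisfying
$$x_i=c_{C(i)}+a_i+b_i .$$
Here $C(i)$ is the cell of $i$, and there is one vector $c_C$ per cell. The randomness has finitely many outcomes. We require, for every fixed $i$,
$$[b_i]\le\delta,\qquad[a_j]\le\delta\quad\text{for }j\text{ uniform in }C(i). \tag{5}$$
Both spreads include the randomness of the decomposition.

**Theorem 3.4.** *Let $\beta=\epsilon^2/512$. Suppose that, for every $N$, every list of $N$ points of $\mathcal X$ has a $\delta$-decomposition with at most $M+\beta N$ cells in each outcome. Then for $n\ge256LM/\epsilon^2$, Eq. 2 holds with probability at least $1-e^{-n\epsilon^2/8}$. Also $n^*(\sigma,\epsilon)\le\lceil256LM/\epsilon^2\rceil$.*

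*Proof.* Let $\Gamma=\sup_h\big(R_P(\tilde h)-R_S(h)\big)$. It suffices to show $E\Gamma\le3\epsilon/4$. Changing one example changes $\Gamma$ by at most $1/n$, so McDiarmid's inequality then gives Eq. 2. Smoothing an $\epsilon/4$-minimizer of $R_S$ gives the bound on $n^*$, because $E\inf_hR_S(h)\le\inf_hR_P(h)$.

For an independent test sample $S'$ of size $n$,
$$E\Gamma\le E\sup_h\big(R_{S'}(\tilde h)-R_S(h)\big).$$
Pair the examples of $S$ and $S'$, and swap each pair independently with probability $1/2$. This does not change the right side.

Condition on the $2n$ examples before swapping. Decompose the points of each label separately, independently of the swaps. Every cell then has a single label, and there are at most $LM+2\beta n$ cells.

Now fix the swaps and a classifier $h$. Write $C^{\rm tr}$ and $C^{\rm te}$ for the training and test indices in a cell $C$, and put $D_C=\big||C^{\rm tr}|-|C^{\rm te}|\big|$. Call $C$ *balanced* if both parts have size at least $|C|/4$. An unbalanced cell satisfies $|C|\le2D_C$.

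*Partners.* For any index $i$, define a random vector $\xi_i$ as follows. Draw the decomposition. If $C(i)$ is balanced, draw a partner $j$ uniformly from the part of $C(i)$ that does not contain $i$, and set $\xi_i=a_j-b_i$. Otherwise set $\xi_i=0$.

Each index is chosen as the partner with probability at most $4/|C(i)|$. So Eq. 5 gives $[\xi_i]\le4^{1/r}\delta+\delta\le\eta$. For $i$ and $j$ in the same cell $C$ we have the identity
$$x_i+(a_j-b_i)=c_C+a_i+a_j=x_j+(a_i-b_j). \tag{6}$$

*The test side.* Fix $\gamma>0$. For each test index $i$, choose a finitely supported $Z_i\in\mathcal S_\sigma$ that maximizes $E[1-g_{y_i}(x_i+Z_i)]$ to within $\gamma$. Finite support suffices, because $g_{y_i}$ is Lipschitz and any $Z\in\mathcal S_\sigma$ is the $L_1$ limit of its conditional expectations on finite partitions, which lie in $\mathcal S_\sigma$.

For each value of $Z_i$, let the first player in Eq. 3 use the law of $\xi_i$ at the point $x_i+Z_i$. Let $\zeta_i$ be drawn from a reply that is optimal to within $\gamma$. Its overall law is a mixture of admissible replies, so $[\zeta_i]\le(k-1)\eta$. Take the pairs $(Z_i,\zeta_i)$ independent of the decomposition and of the partners, and put
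$$f_i(u)=E[1-h_{y_i}(u+Z_i+\zeta_i)]\in[0,1].$$
By Eqs. 3 and 4,
$$\ell(\tilde h;x_i,y_i)\le Ef_i(x_i+\xi_i)+\epsilon/4+2\gamma. \tag{7}$$

For a balanced cell, let $F_C$ be the average of $f_i(c_C+a_i+a_j)$ over $i\in C^{\rm te}$ and $j\in C^{\rm tr}$. The first equality in Eq. 6 gives
$$\begin{aligned}\sum_{i\text{ test}}Ef_i(x_i+\xi_i)&\le E\Big[\sum_{C\text{ balanced}}|C^{\rm te}|F_C+\sum_{C\text{ unbalanced}}|C|\Big]\\&\le E\sum_{C\text{ balanced}}|C^{\rm tr}|F_C+2E\sum_CD_C .\end{aligned} \tag{8}$$

*The training side.* Fix a training index $j$. If its cell is balanced and its partner is $i$, set $Z^{(j)}=Z_i$ and $U^{(j)}=\xi_j+\zeta_i$. Otherwise set both to zero.

The law of $Z^{(j)}$ is a mixture of members of $\mathcal S_\sigma$, so it belongs to $\mathcal S_\sigma$. Likewise $[U^{(j)}]\le\eta+(k-1)\eta=k\eta$. The second equality in Eq. 6, followed by Lemma 2.2, gives
$$\begin{aligned}E\sum_{C\text{ balanced}}|C^{\rm tr}|F_C&\le\sum_{j\text{ training}}E\big[1-h_{y_j}(x_j+Z^{(j)}+U^{(j)})\big]\\&\le nR_S(h)+4nk\eta/\sigma .\end{aligned} \tag{9}$$

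*Conclusion.* By Eq. 1, $4k\eta/\sigma=\epsilon/4$. Combining Eqs. 7–9 and letting $\gamma\to0$,
$$R_{S'}(\tilde h)-R_S(h)\le\frac\epsilon2+\frac2nE\sum_CD_C .$$
The right side does not involve $h$, so we may take the supremum over $h$ and then average over the swaps.

For a fixed cell, $D_C$ is the absolute value of a sum of at most $|C|$ independent signs. Its mean is therefore at most $\sqrt{|C|}$. By Cauchy–Schwarz, the last term has mean at most
$$\frac2n\sqrt{2n(LM+2\beta n)}=\sqrt{8LM/n+16\beta}\le\epsilon/4 .$$
Hence $E\Gamma\le3\epsilon/4$. □

### 3.3 Decompositions for general norms

The packing number readily gives a partition whose residuals have small spread on average over the whole list.

**Lemma 3.5.** *For every finite list in $\mathcal X$ and every $\tau>0$, there is a random map $\pi$ from indices to listed points, taking at most $K(\tau)$ values, such that $[x_j-\pi(j)]\le\tau$ for an independent uniform index $j$.*

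*Proof.* There are finitely many maps with at most $K(\tau)$ values. Consider the game between such a map and $w\in W$, with payoff $E_j|w\cdot(x_j-\pi(j))|^r$.

Against a finitely supported $\mu$, take a maximal $\tau$-separated subset of the list in $\|\cdot\|_\mu$, and map each point to a nearest member. The expected payoff is at most $\tau^r$. So for each finite subset of $W$, the minimax theorem gives a random map with payoff at most $\tau^r$ against every member. By compactness of the set of distributions on maps, one random map works for all of $W$. □

Eq. 5 asks for more, since the residuals must be small *within the cell of each point*. A partition may be good on average although each cell has its own bad direction. Refining it may only create new bad directions.

We therefore refine many times. The center will come from coarse levels and the residual from finer levels. To control the gap between them we use the random dyadic window of Drucker [8], in the form given by Qiao and Valiant [20].

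**Lemma 3.6.** *Every finite list in $\mathcal X$ has a $\delta$-decomposition with at most $K(\delta/2)^T$ cells, where $T=2^J$ and $J=\lceil4/\delta^2\rceil$.*

*Proof.* Let $\mathcal B_0$ be the trivial partition. For $t<T$, obtain $\mathcal B_{t+1}$ from $\mathcal B_t$ as follows. Apply Lemma 3.5 with $\tau=\delta/2$ to each cell, using fresh randomness, and split the cell into the level sets of its map. Let $\bar x_t(i)$ be the mean of the points in the $\mathcal B_t$-cell of $i$.

Independently, choose $l$ uniformly from $\{1,\dots,J\}$. Then choose $I$ uniformly among the dyadic blocks of length $2^l$ in $\{1,\dots,T\}$. Let $I^-$ and $I^+$ be its left and right halves, and let $t_0=\max I^-$. Write $\bar x^\pm(i)$ for the average of $\bar x_t(i)$ over $t\in I^\pm$.

Use the partition $\mathcal B_{t_0}$, which has at most $K(\delta/2)^T$ cells, and set
$$c_{C(i)}=\bar x^-(i),\qquad a_i=x_i-\bar x^+(i),\qquad b_i=\bar x^+(i)-\bar x^-(i).$$
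The first vector is constant on each cell, and the three sum to $x_i$.

*The residuals $a_j$.* Condition on $I$ and on the construction up to $\mathcal B_{t_0}$. Fix a cell $C$ of $\mathcal B_{t_0}$, let $\pi$ be the map that splits it, and put $v_j=x_j-\pi(j)$. For $j$ uniform in $C$ we have $[v_j]\le\delta/2$.

If $t>t_0$, then $\pi$ is constant on each $\mathcal B_t$-cell inside $C$. Hence $x_j-\bar x_t(j)$ equals $v_j$ minus the average of $v$ over the $\mathcal B_t$-cell of $j$. By Jensen's inequality this average also has spread at most $\delta/2$. Thus $[x_j-\bar x_t(j)]\le\delta$, and averaging over $t\in I^+$ gives $[a_j]\le\delta$. This holds for every cell, in particular for $C(i)$, and it survives removal of the conditioning.

*The gaps $b_i$.* Fix $i$ and $w\in W$, and condition on all the partitions. The numbers $w\cdot\bar x_t(i)$, for $1\le t\le T$, lie in $[-1,1]$. For a uniform $t$, let $A_l$ be their average over the dyadic block of length $2^l$ containing $t$.

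The sequence $A_J,A_{J-1},\dots,A_0$ is a martingale, so
$$\sum_{l=1}^JE(A_{l-1}-A_l)^2\le EA_0^2\le1 .$$
Also, $2|A_{l-1}-A_l|$ is the absolute difference between the averages on the two halves of that block. Therefore $E(w\cdot b_i)^2\le4/J\le\delta^2$. The law of $I$ does not depend on $w$, so $[b_i]\le\delta$. □

*Proof of Theorem 3.1.* The upper bound and Eq. 2 follow from Theorem 3.4 and Lemma 3.6.

For the lower bound, call a set of $N$ points in $\mathcal X$ *decodable* if some Borel map recovers each of its points $x$ from $x+Z$, with probability at least $0.9$, for every allowed $Z$. Put the uniform distribution on such a set, and give its points fixed labels drawn independently and uniformly from $\{1,2\}$.

For every labeling, the decoder yields $\inf_hR_P(h)\le0.1$. If $n\le N/2$, a test point is unseen with probability at least $1/2$. Averaged over labelings, every learner then has ordinary error at least $1/4$. For some labeling the expected excess risk is at least $0.15>\epsilon$. Hence $n^*>N/2$.

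A set that is $20\sigma$-separated in $\|\cdot\|_\mu$ is decodable. Nearest-point decoding fails only if $\|Z\|_\mu\ge10\sigma$. Since $E\|Z\|_\mu^r\le\sigma^r$, this has probability at most $0.1$. □

For the norm adversary and the deterministic adversary, the last paragraph applies with $\|\cdot\|$ in place of $\|\cdot\|_\mu$. By volume, the unit ball contains at least $(20\sigma)^{-d}$ points that are $20\sigma$-separated in norm. This proves the lower bound announced after Theorem 3.2.

### 3.4 Equivalence with the linear case

It remains to compare $K$ with $\mathfrak R_m$. The second part of the next lemma is a metric version of Assouad's bound on the dual VC dimension [2].

**Lemma 3.7.** *For both values of $r$, we have $\mathfrak R_m\le\tau+\sqrt{K(\tau)/m}$. Conversely, if $r=1$ and $\mathfrak R_m\le\tau/32$, then $K(\tau)\le3Q^{Q^m}$, where $Q=\lceil16/\tau\rceil$.*

*Proof.* Apply Lemma 3.5 to $x_1,\dots,x_m$. For all signs and all $w\in W$,
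$$\frac1m\sum_is_i\,w\cdot x_i\le\tau+E_\pi\frac1m\sum_v\Big|\sum_{i:\pi(i)=v}s_i\Big|.$$
Take the supremum over $w$, average over the signs and use Cauchy–Schwarz. This gives the first claim.

For the converse, let $A\subseteq\mathcal X$ be $\tau$-separated in $\|\cdot\|_\mu$. Let $x$ be uniform on $A$, and put $\lambda=\tau/8$. For independent copies $x_1,\dots,x_m$ of $x$, symmetrization and contraction [15] give
$$E\sup_{v\in2W}\Big(E_x|v\cdot x|-\frac1m\sum_i|v\cdot x_i|\Big)\le4\mathfrak R_m\le\lambda .$$
Fix $x_1,\dots,x_m$ for which the supremum is at most $\lambda$.

Divide $[-1,1]$ into $Q$ intervals of length at most $\lambda$. Group the vectors $w\in W$ by the intervals containing $w\cdot x_1,\dots,w\cdot x_m$. Choose a representative from each of the at most $Q^m$ groups, and let $\bar w$ be the representative of $w$. Then $E_x|(w-\bar w)\cdot x|\le2\lambda$ for every $w$.

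By Markov's inequality, at least a third of the points $x\in A$ satisfy $E_{w\sim\mu}|(w-\bar w)\cdot x|\le3\lambda$. If two such points fell in the same interval under every representative, their distance in $\|\cdot\|_\mu$ would be at most $7\lambda<\tau$. Hence $|A|/3\le Q^{Q^m}$. □

*Proof of Theorem 3.2.* Conditions 2 and 3 are equivalent by Theorem 3.1. For $r=1$, conditions 1 and 2 are equivalent by Lemma 3.7. For $r=2$, note that $|w\cdot(x-x')|\le2$ on $\mathcal X$. So a set that is $\tau$-separated for $r=2$ is $\tau^2/2$-separated for $r=1$, and the same lemma applies. □

### 3.5 Sharp rates for $\ell_p$ norms

When the norm is uniformly convex, new bad directions cannot keep appearing, and a much smaller decomposition exists. We split cells along directions of large variance, as in list-decodable mean estimation [7]. We measure progress with a potential, as in Pisier's martingale inequalities [19].

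**Theorem 3.8.** *Let $q\ge2$. Suppose a function $\Phi$ from the unit ball to $[0,B]$ satisfies*
$$E\Phi(X)-\Phi(EX)\ge E\|X-EX\|^q \tag{10}$$
*for every finitely supported $X$ in the ball. Then the conclusions of Theorem 3.4 hold with*
$$M=\exp\big(1536\,B\,(2/\delta)^q/\epsilon^2\big).$$

*Proof.* Given a list of $N$ points, start from the trivial partition. For a cell, let $X$ be a uniform point of it. Suppose some $w\in W$ has $s^2:=\operatorname{Var}(w\cdot X)>\delta^2$. Split the cell according to the integer $V$ nearest to $w\cdot(X-EX)/s$.

We have $E|V|\le3/2$. Comparison with the distribution $2^{-|v|}/3$ on the integers shows that the entropy of $V$ is at most $\ln3+\frac32\ln2<3$.

Given $V$, the value $w\cdot X$ lies in an interval of length $s$, so its conditional variance is at most $s^2/4$. Thus $X'=E[X\mid V]$ satisfies $\operatorname{Var}(w\cdot X')\ge3s^2/4$. In particular the split is nontrivial. By Eq. 10 and Jensen's inequality,
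$$E\Phi(X')-\Phi(EX)\ge(\delta/2)^q .$$

Define the potential of a partition as the average over indices of $\Phi$ at the cell mean. Splitting a cell of relative size $\rho$ raises the potential by at least $\rho(\delta/2)^q$. It raises the entropy of the partition by at most $3\rho$. The process stops because the list is finite. Since the potential stays in $[0,B]$, the final entropy is at most $H=3B(2/\delta)^q$.

Let $c_C$ be the mean of each final cell, and set $a_i=x_i-c_{C(i)}$ and $b_i=0$. No cell can be split, so this is a $\delta$-decomposition.

The entropy is the average over $i$ of $\ln(N/|C(i)|)$. By Markov's inequality, the cells smaller than $Ne^{-H/\beta}$ contain at most $\beta N$ indices in total. There are at most $e^{H/\beta}=M$ other cells. □

**Corollary 3.9.** *Let $L=2$ and $r\in\{1,2\}$, fix $0<\epsilon\le1/8$, and let $\mathcal X$ be the unit ball of $\ell_p^d$. For $\sigma$ below a constant depending on $p$,*
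$$\ln n^*(\sigma,\epsilon)=\begin{cases}\Theta(\sigma^{-2}\ln d),&p=1,\ d\ge\sigma^{-4},\\ \Theta(\sigma^{-\max(p,2)}),&1<p<\infty,\ d\ge\sigma^{-\max(p,2)},\\ \Theta(d\ln(1/\sigma)),&p=\infty.\end{cases}$$
*The implied constants depend only on $p$ and $\epsilon$.*

*Proof.* We begin with the upper bounds.

- For $1<p\le2$, the function $\frac12\|x\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [3]. So Eq. 10 holds with $q=2$ and $\Phi=\|x\|_p^2/(p-1)$.
- For $2\le p<\infty$, Clarkson's inequality and convexity show that $|t|^p$ exceeds its tangent at $t_0$ by at least $2^{1-p}|t-t_0|^p$. So Eq. 10 holds with $q=p$ and $\Phi=2^{p-1}\|x\|_p^p$.
- For $p=1$, put $p_1=1+1/\ln d$. Then $\|x\|_{p_1}\le\|x\|_1\le e\|x\|_{p_1}$. So Eq. 10 holds with $q=2$ and $\Phi=e^2(\ln d)\|x\|_{p_1}^2$.
- For $p=\infty$, apply Theorem 3.4 directly to a grid of $\lceil1/\delta\rceil^d$ equal cubes. Take their centers as the $c_C$, and $b_i=0$.

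For the lower bounds we bound $K(20\sigma)$ from below. It suffices to take $r=1$, since $\|\cdot\|_\mu$ increases with $r$. We use two classical facts. The Gilbert–Varshamov bound gives at least $e^{m/8}$ vectors in $\{\pm m^{-1/p}\}^m$ that pairwise differ in at least $m/4$ places. Khintchine's inequality states that $E|\sum_is_iv_i|\ge\|v\|_2/\sqrt2$ [21].

- For $2\le p<\infty$, let $\mu$ be uniform on the first $m$ coordinate functionals. The vectors above are $\frac12m^{-1/p}$-separated. Take $m=\lfloor(40\sigma)^{-p}\rfloor$.
- For $1<p\le2$, let $\mu$ be uniform on $\{\pm m^{1/p-1}\}^m$. The same vectors are $(2m)^{-1/2}$-separated. Take $m=\lfloor1/(800\sigma^2)\rfloor$.
- For $p=1$, use this last $m$, and form $m$ disjoint blocks of $b=\lfloor d/m\rfloor$ coordinates. Consider vectors with a single nonzero entry, equal to $1/m$, in each block. Greedy selection finds at least $b^m/(2^mb^{m/2})=(b/4)^{m/2}$ of them that pairwise differ in at least $m/2$ blocks. They are $(2m)^{-1/2}$-separated for $\mu$ uniform on $\{\pm1\}^d$. The assumption on $d$ gives $b/4\ge\sqrt d$.
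- For $p=\infty$, let $\mu$ be uniform on the coordinates. A $\|\cdot\|_\mu$-ball of radius $\tau$ has volume $(2\tau d)^d/d!\le(2e\tau)^d$. Hence $K(\tau)\ge(e\tau)^{-d}$.

Theorem 3.1 completes the proof. □

The case $p=\infty$ also shows that the quantitative link to linear classifiers is tight. For $r=1$ and fixed $\sigma,\epsilon,L$, Theorem 3.1 and Lemma 3.7 give $n^*\le\exp\exp(O(m))$ whenever $\mathfrak R_m\le\delta/64$. On the cube, $\mathfrak R_m\le\sqrt{2\ln(2d)/m}$, so $m=O(\ln d)$ suffices. Yet for small $\sigma$, $n^*$ is exponential in $d$. Both exponentials are therefore needed.

### 3.6 Solving the Euclidean problem

So far we have ignored computation. Now let the norm be Euclidean, with $r=2$ and $L=2$. The spread constraint becomes $EZZ^T\preceq\sigma^2I$. Moment duality [11], which [16] applies to linear classifiers, then solves the problem over all classifiers.

Consider the following program over quadratics $q_i(z)=z^TA_iz+u_i\cdot z+\alpha_i$ with symmetric $A_i$, one per example:
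$$\begin{array}{ll}\min&\frac1n\sum_i\big(q_i(x_i)+\sigma^2\operatorname{tr}A_i\big)\\ \text{s.t.}&q_i\ge0\text{ on }\mathbb R^d\quad\text{for all }i,\\ &q_i+q_j\ge1\text{ on }\mathbb R^d\quad\text{whenever }y_i\ne y_j.\end{array} \tag{11}$$
Each constraint is a linear matrix inequality of order $d+1$. Write $q_i$ as a positive semidefinite form in $(1,z-x_i)$. The objective then bounds the traces of these forms, and twice the identity is strictly feasible. So the program can be solved to accuracy $\epsilon/4$ in time polynomial in $n$, $d$, $|\log\sigma|$ and $\log(1/\epsilon)$.

**Theorem 3.10.** *In this setting, the value of Eq. 11 is $\inf_hR_S(h)$. Given a feasible solution within $\epsilon/4$ of the optimum, define*
$$h_2(z)=\min\Big\{1,\ \min_{i:y_i=1}q_i(z)\Big\},\qquad h_1=1-h_2,\qquad h^G(z)=E\,h(z+G),$$
*where $G\sim N(0,\nu^2I)$ and $\nu=\epsilon\sigma/8$. If $n\ge8\epsilon^{-2}e^{1/\nu^2}$, then $E\,R_P(h^G)\le\inf_{h'}R_P(h')+\epsilon$ for every $P$.*

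*Proof.* The constraints give $1-h_{y_i}\le q_i$ and $A_i\succeq0$ for all $i$. Hence $\ell(h;x_i,y_i)\le q_i(x_i)+\sigma^2\operatorname{tr}A_i$, and $R_S(h)$ is at most the objective.

Conversely, for any classifier $h'$ put
$$\psi(v,\Sigma)=\sup\big\{E[1-h'_{y_i}(x_i+Z)]:\ EZ=v,\ EZZ^T\preceq\Sigma\big\}.$$
This function is concave, and $(0,\sigma^2I)$ is interior to its domain $\{\Sigma\succeq vv^T\}$. A supergradient $(u,A)$ at that point gives
$$1-h'_{y_i}(x_i+v)\le\psi(v,vv^T)\le\ell(h';x_i,y_i)+u\cdot v+v^TAv-\sigma^2\operatorname{tr}A .$$
Take the right side as $q_i(x_i+v)$. These quadratics are feasible, and their objective is $R_S(h')$. This proves the first claim.

Let $\Delta$ be the total variation distance between the laws of $(x+G,y)$ under $P$ and under the empirical distribution. The density of $N(x,\nu^2I)$ with respect to $N(0,\nu^2I)$ has second moment $e^{\|x\|_2^2/\nu^2}\le e^{1/\nu^2}$. Cauchy–Schwarz and independence of the examples give, as in [9],
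$$E\Delta\le\tfrac12\sqrt{2e^{1/\nu^2}/n}\le\epsilon/4 .$$

Fix $S$. Couple a population triple $(x,y,G)$ and an empirical triple $(x',y',G')$ so that $(x+G,y)=(x'+G',y')$ with probability $1-\Delta$. Given $(x,y)$, draw a nearly worst $Z\in\mathcal S_\sigma$ for $h^G$, independently of the other variables. Its law can be chosen piecewise constant in $x$, because $h^G$ is uniformly continuous. Then
$$E[1-h_y(x+Z+G)]\le\Delta+E[1-h_{y'}(x'+Z+G')].$$
Given $(x',y')$, the law of $Z$ is a mixture of members of $\mathcal S_\sigma$, and $[G']=\nu$. Lemma 2.2 therefore gives $R_P(h^G)\le R_S(h)+\epsilon/2+\Delta$. Taking expectations and using the first claim finishes the proof. □

## 4 Related Work

Robustness interpretations of the SVM were given for deterministic adversaries in [23] and for stochastic ones in [16]. Mean and covariance constraints have also long been used to design linear classifiers [13]. Proposition 2.1 adds only the maximality statement to the binary result of [16].

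The closest generalization results are those of Xu and Mannor [24] and their data-dependent refinement by Kawaguchi et al. [12]. They need no hypothesis class, but they require the loss to be nearly constant on the cells of a fixed partition. Deriving this from robustness in norm leads to covering numbers, or to the number of occupied cells. Our cells may have the same diameter as the whole domain. The price is a stronger adversary at training time, whose optimal risk can be larger for nonlinear problems. The lower bound in Sec. 3.3 shows that robustness in norm alone cannot give dimension-free bounds.

Robust PAC learning competes with a class of finite VC dimension. For deterministic perturbations, linear sample complexity [18] and optimal rates [10] are now known. Ahmadi et al. [1] treat adversaries that choose among distributions. Their bounds assume a VC class and finitely many representative distributions per point. We assume neither, and use the linear structure of the perturbations instead.

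Gaussian noise is a standard tool for certifying robustness [5], for defining benchmarks that are easier to learn [4], and for speeding up the convergence of empirical measures [9]. The statistical half of Theorem 3.10 is a short consequence of these ideas and Lemma 2.2. Sec. 5 shows why the same approach does not give Theorem 3.1.

Vasan [22] proves dimension-free convergence in Hilbert space for the subspace robust Wasserstein distance, which also measures displacement one subspace at a time. That distance averages over starting points. Our adversary must respect its budget at every point, which is the difficulty addressed by Lemma 3.6. Partitions that are good on average, as in Lemma 3.5, are familiar from regularity lemmas under bounded VC dimension [17]. The sup–inf form of Eq. 3 is modeled on Lasry–Lions regularization [14], with random perturbations in place of penalized shifts.

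## 5 Examples

We give two examples that explain the form of Theorem 3.1. The first shows that some smoothing is needed in Eq. 2, and that for $p\ne2$ it cannot be averaging over a fixed noise of bounded spread.

**Proposition 5.1.** *Let $r=2$ and let $\mathcal X$ be the unit ball of $\ell_p^d$. There are a distribution $P$ and a rule $S\mapsto h$ with $R_S(h)\le2\sigma$ and the following property. For every noise $G$ independent of the data with $[G]\le1$, the classifier $z\mapsto E\,h(z+G)$ has expected ordinary test error at least $1-16nd^{-|1-2/p|}$. For $G=0$ the error is at least $1-4n/d$.*

*Proof.* Give every point label 1. Let $x$ be uniform on the standard basis if $p\le2$, and uniform on $\{\pm d^{-1/p}\}^d$ if $p>2$. The vector $w_i=x_i/\|x_i\|_2^2$ lies in $W$ and satisfies $w_i\cdot x_i=1$. Let $h$ predict 1 exactly when $w_i\cdot z>1/2$ for some $i$. Markov's inequality gives $R_S(h)\le2\sigma$.

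For a fresh point $x$ we have $E(w_i\cdot x)^2=1/d$. If $p>2$, each coordinate of $G$ has second moment at most one, so
$$E(w_i\cdot G)^2=d^{2/p-2}E\|G\|_2^2\le d^{2/p-1}.$$
If $p\le2$, averaging the spread constraint over $w\in\{\pm d^{1/p-1}\}^d$ gives $E\|G\|_2^2\le d^{2-2/p}$. Hence $E(w_i\cdot G)^2\le d^{1-2/p}$.

In both cases $E(w_i\cdot(x+G))^2\le4d^{-|1-2/p|}$. Markov's inequality for the square and a union bound over $i$ prove both claims. □

The second example shows that the exponent $T$ must grow as $\sigma\to0$. Take $r=1$, the $\ell_\infty$ norm, $t=\lfloor1/(20\sigma)\rfloor$ and $d=2^t$. Let $\mathcal X$ consist of the vectors $e_1+\dots+e_i$ for $1\le i\le d$.

In any subset of $\mathcal X$, consecutive differences have disjoint supports, so their $\|\cdot\|_\mu$ lengths sum to at most one. Thus $K(\tau)\le1+1/\tau$.

On the other hand, binary search identifies a point by comparing $t$ coordinates with $1/2$. Under perturbation it fails with probability at most $2t\sigma\le0.1$. So $\mathcal X$ is decodable and $n^*>2^{t-1}$. For fixed $\epsilon$, the sample complexity is exponential in $1/\sigma$, although $K(\delta/2)=O(1/\sigma)$.

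## 6 Discussion

We studied the minimax problem of [16] over all measurable classifiers, with the budget imposed in each direction. First, we showed that this adversary controls capacity without a hypothesis class. Once the sample size exceeds a bound set by the geometry of the domain, the robust training error of any classifier certifies the robust test error of its smoothing.

Second, this sample size is dimension-free under exactly the Rademacher condition that underlies dimension-free SVM bounds. At fixed budget and accuracy, with first moments, the worst-case cost of passing from linear to arbitrary classifiers is doubly exponential.

Third, we obtained matching exponents for high-dimensional $\ell_p$ balls with two classes and fixed accuracy. In the binary Euclidean second-moment case, we gave a learner whose running time is polynomial in $d$ for fixed $\sigma$ and $\epsilon$.

Several questions remain. We have not determined the optimal dependence on $\epsilon$. For general norms, we do not know whether $T$ can be made polynomial in $1/\delta$. We also have no efficient way to evaluate Eq. 3 in general, so outside the setting of Sec. 3.6 our results are statistical. Finally, the identity in Eq. 6 uses the fact that translations commute, and perturbations such as rotations appear to need a different argument.
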